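# Mesh dependence of interior point methods for discretized linear control constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In function space, a short step interior point method for linear problems with $n_\eta$ pointwise control constraints reduces the duality gap parameter $\mu$ by the factor $1-\mathrm{const}/\sqrt{n_\eta}$ per step. We determine when this rate survives a discretization by continuous piecewise polynomial controls on $N$ cells of width $h$, with the constraints imposed at quadrature points. It does so for all problems if and only if these points are Lagrange nodes of the control space.

For every other scheme we construct a single problem on which, for large even $N$ and $\mu$ of the order of a fixed power of $h$, a constant reduction of the gap takes $\Omega(\sqrt{n_\eta N})$ steps. This matches the finite dimensional upper bound. It applies to feasible pathfollowing in two-sided neighborhoods and to damped Newton methods in the wide neighborhood started near the central path.

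For piecewise linear controls constrained at the mesh points and at interior points, and for uniformly bounded Lipschitz data with a Slater condition, the worst case cost of a constant reduction is $\Theta\big(\sqrt{\min\{1/h,\,1+h/\mu\}}\big)$.

**Keywords:** linear optimal control, interior point methods, mesh independence, lower bounds, locking

**AMS classification:** 90C51, 49M25, 49N05, 65K05

## 1 Introduction

A main reason for analyzing an algorithm in function space is the expectation that its convergence rate carries over to fine discretizations.

WEISER [12] proved that a short step primal-dual method for linear control constrained problems converges in function space with the reduction factor $1-\mathrm{const}/\sqrt{n_\eta}$. From this he concluded that on a priori discretized problems, too, the rate is governed by $n_\eta$ rather than by the size of the linear program. The discretization is not specified in [12], and the analysis uses that the problem decouples in time. A discretization need not preserve this property. The present paper determines how far the conclusion extends.

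We consider continuous controls of piecewise degree $p$ on a uniform mesh, with cost and constraints evaluated at $q\ge p+1$ points per cell. We call such a scheme *nodal* if $q=p+1$ and both ends of the cell are among the points. For nodal schemes the conclusion is correct (Theorem 1). Our main result is that it fails for every other scheme, and by the largest possible margin: on one fixed problem, the finite dimensional bound of $\mathcal O(\sqrt{n_\eta N})$ steps per constant reduction of $\mu$ is attained (Theorem 3). An example is

$$
\begin{aligned}
&\text{minimize } \int_0^1 \big(z+r+(1-t)x\big)\,dt\\
&\text{subject to } x\ge0,\quad z\ge0,\quad z\ge t^3x-t^4,\quad r+(1-t)x\ge0,\quad z+r+(2-t)x\le3,
\end{aligned}
$$

evaluated at the points of Simpson's rule. With piecewise quadratic controls the rate is mesh independent. With piecewise linear controls, a constant reduction of the gap at $\mu\sim h^{5/2}$ takes $\Omega(\sqrt N)$ steps. Both parametrizations are in use with Hermite-Simpson collocation, see RÖSMANN, MAKAROW, AND BERTRAM [8].

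For linear controls constrained at the mesh points and at further points, we also locate the onset of the effect. With Lipschitz data the rate is mesh independent for $\mu\gtrsim h$. Below that level the worst case cost grows like $\sqrt{h/\mu}$, until it reaches the finite dimensional bound at $\mu\sim h^2$ (Theorems 2 and 4).

The lower bounds concern feasible methods whose complementarity products stay bounded in the sense of Definition 1. The examples have a time dependent constraint matrix and non-unique optimal controls, both of which are admitted in [12]. The function space theorem of [12] is not affected.

Function space convergence for more general problems was later obtained by WEISER [13], SCHIELA AND WEISER [9], and ULBRICH AND ULBRICH [11]. The mesh independence theory for Newton's method, see WEISER, SCHIELA, AND DEUFLHARD [14], concerns the limit $h\to0$ for a fixed equation, hence for fixed $\mu$. PAPADOPOULOS AND HINTERMÜLLER [7] study mesh dependence of active set methods on problems for which the function space theory breaks down. In our examples that theory applies, and the discretization alone causes the slowdown.

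For general linear programs of size $n$, TODD AND YE [10] showed that long step primal-dual methods can need order $n^{1/3}$ steps for a constant reduction of the gap. Building on the redundant Klee-Minty cubes of DEZA, NEMATOLLAHI, AND TERLAKY [4], MUT AND TERLAKY [6] obtained $n^{1/2-\epsilon}$ for a predictor-corrector method. Those programs are designed for each $n$. Ours give the exponent $1/2$ and arise by refining the mesh of one problem. The use of repeated constraints to push the central path is taken from [4]. Lower bounds that count the segments of an arbitrary polygon near the path appear in [4] and in ALLAMIGEON, BENCHIMOL, GAUBERT, AND JOSWIG [1].

Section 2 introduces the discretizations and the methods, and Section 3 contains the upper bounds. In Section 4 we construct the model problem and show that non-nodal schemes couple it in time. The lower bounds follow in Section 5.

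**Notation.** The pointwise product is written $*$. Quotients, roots, and inequalities of vectors are understood componentwise, and scalars are identified with multiples of the vector $\mathbf 1$ of ones. The Euclidean norm is $\|\cdot\|_2$, and $t_+=\max\{t,0\}$.

## 2 Discretized interior point method

**Setting.** Eliminating the state from the problems of [12] leaves

$$\text{minimize } \int_0^T c(t)^Tu(t)\,dt\quad\text{subject to}\quad G(t)u(t)+b(t)\ge0, \tag{1}$$

with continuous data, $n_u$ controls, and $n_\eta$ constraints. We take $T\le1$ and make the following assumption.

**(A)** There is $M\ge1$ such that for every $t$ we have $\|c(t)\|_2\le M$, and the polytope $\{u: G(t)u+b(t)\ge0\}$ lies in the ball $\|u\|_2\le M$ and contains a point at which all slacks are at least $1/M$.

In particular, $G(t)$ is uniformly injective. Every such problem belongs to the class of [12], with a state that does not enter the cost.

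**Discretization.** A *scheme* consists of a degree $p\ge1$, points $0\le\xi_1<\dots<\xi_q\le1$, and weights $\omega_j>0$ with sum $1$. We require $q\ge p+1$, since fewer points do not determine the control. The scheme is *nodal* if $q=p+1$, $\xi_1=0$, and $\xi_q=1$.

Let $h=T/N$, $t_i=ih$, and $I_i=[t_{i-1},t_i]$. On $I_i$ we use the local coordinate $\xi=(t-t_{i-1})/h$, and the constraint points are $\tau_{ij}=t_{i-1}+h\xi_j$. The space $V_h$ consists of the continuous functions that are polynomials of degree at most $p$ on each cell. It contains the piecewise linear hat functions $\varphi_0,\dots,\varphi_N$. Grid functions are indexed by the pairs $(i,j)$, and we set

$$\langle \zeta,\zeta'\rangle=h\sum_{i=1}^N\sum_{j=1}^q\omega_j\,\zeta_{ij}^T\zeta'_{ij},\qquad |\zeta|_i^2=\sum_{j=1}^q\omega_j\|\zeta_{ij}\|_2^2 .$$

The discrete problem is to minimize $J_h(u)=\langle c,u\rangle$ over $u\in V_h^{n_u}$ subject to $w:=Gu+b\ge0$ at all $\tau_{ij}$.

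**Primal-dual interior point method.** A pair $(u,\eta)$ is *feasible* if the grid functions $w$ and $\eta$ are nonnegative and

$$\langle\eta,G\phi\rangle=\langle c,\phi\rangle\quad\text{for all }\phi\in V_h^{n_u}. \tag{2}$$

For any other discrete control $\hat u$ with slack $\hat w$, this implies

$$J_h(u)+\langle\eta,\hat w\rangle=J_h(\hat u)+\langle\eta,w\rangle. \tag{3}$$

The normalized duality gap is $\bar\mu=\langle\eta,w\rangle/(n_\eta T)$. The central path consists of the feasible pairs with $\eta*w=\mu$, and we write $w(\mu)$ for their slacks.

At a feasible pair with $\eta*w>0$, the Newton correction for a target $\mu^+$ is the unique solution of

$$\Delta w=G\Delta u,\qquad\langle\Delta\eta,G\phi\rangle=0\ \ \forall\phi\in V_h^{n_u},\qquad \eta*\Delta w+w*\Delta\eta=\mu^+-\eta*w$$

with $\Delta u\in V_h^{n_u}$. In terms of $D=\sqrt{\eta/w}$, $d_w=D*\Delta w$, and $d_\eta=\Delta\eta/D$, we have

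$$d_w+d_\eta=\frac{\mu^+-\eta*w}{\sqrt{\eta*w}},\qquad\langle d_\eta,D*G\phi\rangle=0\ \ \forall\phi\in V_h^{n_u}. \tag{4}$$

**Algorithm 1.** Start on the central path at $\mu^0$. For $k=0,1,\dots$, set $\mu^{k+1}=(1-\theta)\mu^k$ and take one full Newton step with target $\mu^{k+1}$.

**Methods covered by the lower bounds.** We need only the following property of the iterates.

**Definition 1.** Let $K\ge1$. Feasible pairs $(u^k,\eta^k)$, $k=0,\dots,k_*$, form a *$K$-run from level $\mu$* if

$$\eta^0*w^0\ge\mu/K,\qquad \eta^k*w^k\le K\mu\ \ (k\le k_*),\qquad \eta^k*w^{k+1}\le K\mu\ \ (k<k_*).$$

The run *achieves the reduction $\rho$* if $\bar\mu^{k_*}\le\rho\mu$.

**Lemma 1.** *Let $0<\gamma\le1$. Each of the following is a $K$-run from level $\mu$, with $K$ depending only on $\gamma$.*

1. *Feasible Newton iterates with arbitrary step lengths in $[0,1]$ and targets in $[0,\bar\mu^k]$, which stay in the wide neighborhood $\eta^k*w^k\ge\gamma\bar\mu^k>0$ and start with $\bar\mu^0=\mu$ and $\eta^0*w^0\le\mu/\gamma$.*
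2. *The vertices of any polygon of feasible pairs that starts with $\bar\mu=\mu$ and along which $\bar\mu\le\mu$ and $\gamma\bar\mu\le\eta*w\le\bar\mu/\gamma$.*
3. *Any controls with $\gamma w(\mu^k)\le w^k\le w(\mu^k)/\gamma$ and $w^{k+1}\le w^k/\gamma$, where $\mu^k\le\mu^0=\mu$, paired with the central multipliers at $\mu^k$.*

*Proof.* In case 1, let $\lambda$ be the step length and $P$ an entry of $\eta^k*w^k$. Since $\langle\Delta\eta,\Delta w\rangle=0$, the gap $\bar\mu^k$ does not increase. By (4), the corresponding entry of $\Delta\eta*\Delta w$ is at most $(\mu^+-P)^2/(4P)$. As $\lambda^2\le\lambda$, the new product is at most

$$(1-\lambda)P+\lambda\frac{(\mu^++P)^2}{4P}\le\max\Big\{P,\frac{(\bar\mu^k)^2}{P}\Big\}\le\max\{P,\mu/\gamma\}.$$

Hence all products remain at most $\mu/\gamma$. Moreover,

$$\eta^k*w^{k+1}+\eta^{k+1}*w^k=(2-\lambda)\,\eta^k*w^k+\lambda\mu^+\le2\mu/\gamma .$$

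In case 2, the product at the midpoint of a segment is at least $\eta^k*w^{k+1}/4$, so $K=4/\gamma$ will do. In case 3, take $K=\gamma^{-2}$. $\square$

Cases 2 and 3 allow arbitrary directions, in particular inexact Newton corrections. A polygon in the two-sided neighborhood that starts at a higher level falls under case 2 from its last crossing of $\bar\mu=\mu$.

## 3 Upper bounds

We call a feasible pair *$\mu$-centered* if $\mu/2\le\eta*w\le3\mu/2$. A stepsize $\theta$ is *admissible down to $\mu_*$* if every step of Algorithm 1 taken at $\mu^k\ge\mu_*$ yields a $\mu^{k+1}$-centered pair. By Lemma 1 these iterates form a $K$-run, and a reduction $\rho$ takes at most $\lceil\theta^{-1}\ln(1/\rho)\rceil$ steps.

**Short steps.** The following lemma is the classical short step argument (see WRIGHT [15]) for a general norm. Let $\omega_{\min}=\min_j\omega_j$, $C_0=\omega_{\min}^{-1/2}$, and $\sigma_0=1/(64C_0)$.

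**Lemma 2.** *Let $\|\cdot\|$ be a norm on grid functions that is monotone in the absolute values of the entries and satisfies $\|\zeta\|_\infty\le C_0\|\zeta\|$. Assume that*

$$\max\{\|d_w\|,\|d_\eta\|\}\le2\|d_w+d_\eta\| \tag{5}$$

*for all Newton corrections at $\mu$-centered pairs with $\mu_*\le\mu\le\mu^0$. Then every $\theta\le\sigma_0/\|\mathbf 1\|$ is admissible down to $\mu_*$.*

*Proof.* We show that $\|\eta*w-\mu\|\le\sigma_0\mu$ is preserved. This inequality implies that the pair is $\mu$-centered. Note also that $\theta\le C_0\sigma_0\le1/2$. By (4) and (5), both $\|d_w\|$ and $\|d_\eta\|$ are at most $4\sigma_0\sqrt{2\mu}$. The entries of $\Delta w/w$ and $\Delta\eta/\eta$ are therefore bounded in modulus by $8C_0\sigma_0=1/8$, and the new pair is feasible. Its residual is $d_w*d_\eta$, whose norm is at most $32C_0\sigma_0^2\mu\le\sigma_0(1-\theta)\mu$. $\square$

**Theorem 1.** *For every scheme, $\theta=\sigma_0/\sqrt{n_\eta N}$ is admissible down to $0$. For a nodal scheme, so is $\theta=\sigma_0/\sqrt{n_\eta}$.*

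*Proof.* For the first claim take $\|\zeta\|^2=\sum_i|\zeta|_i^2$. Then (5) follows from $\langle d_w,d_\eta\rangle=0$.

For a nodal scheme, the distinct constraint points $\tau$ are Lagrange nodes of $V_h$. Testing (4) with $\Delta u(\tau)$ times the basis function of $\tau$ shows that $d_w$ and $d_\eta$ are orthogonal at each node separately. Thus (5) holds for $\|\zeta\|^2=\max_\tau\sum_{\tau_{ij}=\tau}\omega_j\|\zeta_{ij}\|_2^2$, and $\|\mathbf 1\|^2\le n_\eta$. $\square$

**Linear controls.** For $p=1$ we can bound the distance over which a non-nodal scheme couples the cells. Let $b_h$ be the piecewise linear interpolant of $b$, and

$$e_h=\max_i\max_{t,t'\in I_i}\|G(t)-G(t')\|_2+\max_t\|b(t)-b_h(t)\|_2 .$$

Then $e_h=\mathcal O(h)$ for Lipschitz data, $e_h=\mathcal O(h^2)$ for constant $G$ and $b\in C^2$, and $e_h=0$ for constant constraints.

The idea is to exploit exponential decay, as in the stability theory of $L_2$-projections by DOUGLAS, DUPONT, AND WAHLBIN [5] and DEMKO [3]. For $L\ge1$ and a cell index $i_0$, the weights $\chi_i=e^{-|i-i_0|/L}$ satisfy

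$$|\chi_{i\pm1}-\chi_i|\le2\chi_i/L,\qquad\sum_{i\in\mathbb Z}\chi_i\le3L. \tag{6}$$

**Theorem 2.** *Let $p=1$, $\xi_1=0$, and $\xi_q=1$. There are $\sigma,e_0>0$, depending only on the scheme, $M$, and $n_\eta$, such that for $e_h\le e_0$ and $0<\mu_*\le\mu^0\le1$ the stepsize*

$$\theta=\frac{\sigma}{\sqrt{1+e_h/\mu_*}}$$

*is admissible down to $\mu_*$.*

*Proof.* Consider a $\mu$-centered pair with $\mu_*\le\mu\le1$, and let $\Lambda=1+e_h/\mu_*$. Constants $C$ depend only on the scheme, $M$, and $n_\eta$.

The mesh points are constraint points, so $w(t_n)>0$ and $\|u(t_n)\|_2\le M$. Hence $w$ differs from its piecewise linear interpolant by at most $Me_h$, and

$$\varphi_n(\tau)\,w(t_n)\le w(\tau)+Me_h \tag{7}$$

at every constraint point $\tau$.

First we bound the largest entry $H$ of $\eta$. Choose $n$ such that $\varphi_n\ge1/2$ at a point where $H$ is attained. Let $\hat u$ be the point from (A) at $t_n$, and $\phi=\varphi_n\,(\hat u-u(t_n))$. On the cells adjacent to $t_n$, (7) gives

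$$G\phi\ge\varphi_n/M-w-3Me_h .$$

Inserting this into (2) and dividing by $h$ yields

$$\frac{\omega_{\min}H}{2M}\le4M^2+2n_\eta\Big(\frac32+3Me_hH\Big).$$

For small $e_0$ we obtain $H\le C$. Consequently $w\ge\mu/C$, and $w+2Me_h\le C\Lambda w$.

Next fix a cell $I_i$ and let $\nu=\|\Delta w(t_{i-1})/w(t_{i-1})\|_\infty$, so that $\nu\le C|d_w|_i/\sqrt\mu$. If $\nu>0$, both points $u(t_{i-1})\pm\Delta u(t_{i-1})/\nu$ lie in the polytope at $t_{i-1}$. Thus $\|\Delta u(t_{i-1})\|_2\le M\nu$, which also holds for $\nu=0$ by injectivity. At the constraint points of $I_i$, (7) now gives the componentwise bound

$$\varphi_{i-1}\,|G\Delta u(t_{i-1})|\le\nu\big(\varphi_{i-1}w(t_{i-1})+Me_h\big)\le C\Lambda\nu\, w .$$

Since $D*w\le\sqrt{3\mu/2}$, it follows that

$$|\varphi_{i-1}\,D*G\Delta u(t_{i-1})|_i\le C\Lambda\,|d_w|_i . \tag{8}$$

Finally we test (4) with $\phi=\sum_n\chi_n\varphi_n\Delta u(t_n)$. On $I_i$ we have

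$$\phi=\chi_i\Delta u+(\chi_{i-1}-\chi_i)\varphi_{i-1}\Delta u(t_{i-1}).$$

By (6) and (8),

$$\Big|\sum_i\chi_i\sum_j\omega_j(d_w)_{ij}^T(d_\eta)_{ij}\Big|\le\frac{C\Lambda}{L}\sum_i\chi_i|d_w|_i|d_\eta|_i .$$

We may assume $C\ge1$ and choose $L=2C\Lambda$. Then

$$\sum_i\chi_i\big(|d_w|_i^2+|d_\eta|_i^2\big)\le2\sum_i\chi_i|d_w+d_\eta|_i^2 .$$

This proves (5) for the norm $\|\zeta\|^2=\max_{i_0}\sum_i\chi_i|\zeta|_i^2$. As $\|\mathbf 1\|^2\le3n_\eta L$, Lemma 2 completes the proof. $\square$

## 4 Model problem

From now on the scheme is not nodal. We distinguish two cases.

* **Case I:** $q\ge p+2$. We set $\kappa=p+1$ and $T_0=T$.
* **Case II:** $q=p+1$. We set $\kappa=p+2$ and $T_0=T/2$, and take $N$ even. The polynomial $\pi(\xi)=\prod_j(\xi-\xi_j)$ is nonzero at $0$ or at $1$. Reversing time if necessary, we assume $|\pi(0)|\le|\pi(1)|$, so that $\pi(1)\ne0$.

Case II includes the rules with $p+1$ Gauss or Radau points.

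**Construction.** Let $m\ge1$ be an integer, and let

$$f(t)=f_0t^\alpha,\qquad\psi(t)=\psi_0t^\beta,\qquad g_\ell(t)=(T_0-t)_+^\ell\quad(\ell=1,\dots,p),$$

where $\alpha\ge0$, $\beta,f_0,\psi_0>0$, and $f\le1$ on $[0,T]$. Note that $g_\ell\in V_h$. The controls are $x,z,r_1,\dots,r_p$, and we abbreviate $v_\ell=r_\ell+g_\ell x$. The model problem is

$$\text{minimize }\int_0^T\Big(z+\sum_\ell v_\ell\Big)dt \tag{9}$$

subject to the following $n_\eta=m+p+3$ constraints.

| constraint | multiplier |
|---|---|
| $x\ge0$, repeated $m$ times | $\eta_x$ (sum over the copies) |
| $z\ge0$ | $\eta_z$ |
| $z-f(x-\psi)\ge0$ | $\eta_f$ |
| $v_\ell\ge0$ for $\ell=1,\dots,p$ | $\eta_\ell$ |
| $3-x-z-\sum_\ell v_\ell\ge0$ | $\eta_0$ |

Here $f(x-\psi)$ is the product of $f$ and $x-\psi$. The feasible sets are bounded. The control given by $x=1/2$, $z=1$, $v_\ell=1/(2p)$ lies in $V_h^{n_u}$ and has all slacks at least $1/(2p)$. Hence (A) holds and the discrete central path exists. The control $u=0$ is optimal for both the continuous and the discrete problem.

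For a variation $(\tilde x,\tilde z,\tilde r)$ with $\tilde v_\ell=\tilde r_\ell+g_\ell\tilde x$, equation (2) reads

$$\langle1+\eta_0-\eta_z-\eta_f,\tilde z\rangle+\sum_\ell\langle1+\eta_0-\eta_\ell,\tilde v_\ell\rangle=\langle\eta_x-f\eta_f-\eta_0,\tilde x\rangle. \tag{10}$$

The construction works as follows. In function space, $r_\ell$ can cancel $g_\ell x$ for every $x$. In a non-nodal scheme this is possible only if $x$ is constant on $[0,T_0]$, which is a form of finite element locking (cf. BABUŠKA AND SURI [2]). Of the order of $mN$ barrier terms then push on a single scalar. The time at which $\psi$ reaches this scalar is a switching point for $z$. It has to cross many cells as $\mu$ decreases, but one step can move it only by a bounded number of cells.

**Scaling.** Let $s>0$ be the length scale of the switching point, and set $F=f(s)$ and $A=\psi(s)$. For a small $\epsilon\in(0,1]$ we assume

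$$\frac h\epsilon\le s\le\min\Big\{\frac T2,\sqrt{mhT}\Big\},\qquad A\le1,\qquad mFs\le\epsilon h^\kappa, \tag{11}$$

and we consider the level

$$\mu=\frac{FAs}{mT}. \tag{12}$$

From here on, the constants $C,C_1,C_2,C_3$ and the meaning of "small $\epsilon$" depend only on the scheme, $K$, $\alpha$, and $\beta$. In the rest of this section, $(u,\eta)$ is a feasible pair with $\eta*w\le K\mu$.

**Lemma 3.** *With $C_1=K(p+4)+3$,*

$$J_h(u)+A\langle\eta_x,1\rangle+\langle\eta_0,1\rangle\le C_1FAs .$$

*Moreover, $\langle\eta_x+f\eta_f+\eta_0,1\rangle\le2C_1Fs$.*

*Proof.* Let $\hat x=A$ and $\hat r_\ell=-Ag_\ell$. Let $\hat z$ be piecewise linear, equal to $FA$ at the mesh points $t_i<s+h$ and zero at the others. Then $\hat z=FA$ on $[0,s]$, and $J_h(\hat u)\le3FAs$.

The function $f(A-\psi)$ is at most $FA$ on $[0,s]$ and nonpositive beyond $s$. Thus $\hat u$ is feasible, and its last slack is at least $1$. Since $\langle\eta,w\rangle\le K\mu n_\eta T\le K(p+4)FAs$, the first claim follows from (3).

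Taking $\tilde x=1$, $\tilde z=0$, and $\tilde r_\ell=-g_\ell$ in (10) gives $\langle f\eta_f+\eta_0,1\rangle=\langle\eta_x,1\rangle$, and hence the second claim. $\square$

**Locking.** We estimate $x'$ in terms of the cell residuals

$$E_i=\sum_\ell\sum_j\omega_jv_\ell(\tau_{ij})\ge0,\qquad h\sum_iE_i\le J_h(u).$$

**Lemma 4.** *In Case I, $|x'|\le Ch^{-p-1}E_i$ and $|v_\ell|\le CE_i$ on all of $I_i$. In Case II, $|x'|\le Ch^{-p-2}J_h(u)$ on $[0,T_0]$.*

*Proof.* Let $g$ be a product of at most $p$ factors of the form $t-t_n$, and let $\bar g(t)=g(\min\{t,T_0\})$. Expanding $g$ in powers of $T_0-t$ gives $\bar g=a_0+\sum_\ell a_\ell g_\ell$ with $|a_\ell|\le C$. Therefore

$$\bar gx-\sum_\ell a_\ell v_\ell\in V_h. \tag{13}$$

Fix a cell $I_i\subset[0,T_0]$, and write $x=\sum_{n=0}^px_n\xi^n$ on it.

*Case I.* Let $\delta$ be the divided difference in $\xi$ at $\xi_1,\dots,\xi_{p+2}$. It annihilates polynomials of degree at most $p$. Applying it to (13) with $g=(t-t_{i-1})^\ell=h^\ell\xi^\ell$ gives

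$$|\delta(\xi^\ell x)|\le Ch^{-\ell}E_i,\qquad \ell=1,\dots,p.$$

Now $\delta(\xi^\ell x)$ equals $x_{p+1-\ell}$ plus a fixed combination of the higher coefficients of $x$. Induction on $\ell$ yields

$$|x_n|\le Ch^{n-p-1}E_i,\qquad n=1,\dots,p,$$

and with it the bound on $x'$.

The coefficient of $\xi^n$ in $g_\ell$ is $\mathcal O(h^n)$. Hence all coefficients of $v_\ell$ of degree greater than $p$ are $\mathcal O(E_i)$. The remaining part of $v_\ell$ is a polynomial of degree at most $p$. It is $\mathcal O(E_i)$ at the $q$ constraint points, and thus on the whole cell.

*Case II.* For a grid function $\zeta$, let $\Pi\zeta$ be its cellwise interpolant of degree $p$, and let $\delta_n\zeta$ be the coefficient of $\xi^p$ in $\Pi\zeta$ on $I_n$. On any cell $I_{n'}$,

$$\Pi\big((t-t_n)\zeta\big)=(t-t_n)\Pi\zeta-h\,(\delta_{n'}\zeta)\,\pi(\xi).$$

The jump of this function at $t_n$ is therefore $h\big(\pi(1)\delta_n\zeta-\pi(0)\delta_{n+1}\zeta\big)$.

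Fix $0\le\ell\le p-1$. Let $\zeta=(t-t_{i-1})^\ell x$ on the cells in $[0,T_0]$, and $\zeta=0$ on the others. For $i\le n\le N/2$ take $g=(t-t_n)(t-t_{i-1})^\ell$. Then $\bar gx=(t-t_n)\zeta$ on $I_n\cup I_{n+1}$. This includes $n=N/2$, where $g(T_0)=0$. Elements of $V_h$ are reproduced by $\Pi$ and have no jumps, so (13) gives

$$h\,|\pi(1)\delta_n\zeta-\pi(0)\delta_{n+1}\zeta|\le C(E_n+E_{n+1}).$$

Since $|\pi(0)|\le|\pi(1)|$ and $\delta_{N/2+1}\zeta=0$, summation yields $|\delta_i\zeta|\le Ch^{-2}J_h(u)$.

Finally, $h^{-\ell}\delta_i\zeta$ equals $x_{p-\ell}$ plus a fixed combination of higher coefficients. Hence $|x_n|\le Ch^{-p-1}J_h(u)$ for $n=1,\dots,p$, which proves the claim. $\square$

**Lemma 5.** *In Case I, $E_i\le C\mu$ for all $i$, provided that $\epsilon$ is small.*

*Proof.* Lemma 3 and (11) give $\eta_0\le CFAs/h\le C$. Varying only $r_\ell$ in (10), by a hat function, then shows $\eta_\ell\le C$.

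Fix $i_0$ and take the weights from (6). Let $\tilde z=0$, and define on $I_i$

$$\tilde x'=\chi_ix',\qquad\tilde v_\ell=\chi_iv_\ell+(\chi_{i+1}-\chi_i)\,v_\ell(t_i)\,\xi,$$

where $\tilde x$ is continuous with $\tilde x(0)=0$. The functions $\tilde v_\ell$ are continuous as well. Since $\chi_ix-\tilde x$ is constant on $I_i$, the function

$$\tilde r_\ell:=\tilde v_\ell-g_\ell\tilde x=\chi_ir_\ell+g_\ell\,(\chi_ix-\tilde x)+(\chi_{i+1}-\chi_i)\,v_\ell(t_i)\,\xi$$

has degree at most $p$ there. The variation is therefore allowed in (10).

Let $S=\sum_i\chi_iE_i$. By Lemma 4, (6), and $\eta_\ell v_\ell\le K\mu$, the left hand side of (10) is at least

$$h\,(S-3pKL\mu-CS/L).$$

Lemma 4 also gives $|\tilde x|\le Ch^{-p}S$. By Lemma 3 and (11), the right hand side of (10) is then at most $Ch^{-p}SFs\le C\epsilon hS$. Thus

$$S\le3pKL\mu+C(1/L+\epsilon)S,$$

with $C\ge1$ independent of $L$. For $L=4C$ and $\epsilon\le1/(4C)$ we obtain $E_{i_0}\le S\le6pKL\mu$. $\square$

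Combining Lemma 4 with Lemma 5 in Case I, and with Lemma 3 in Case II, we obtain from (11) and (12):

**Corollary 1.** *For small $\epsilon$, we have $|x'|\le C_2\,\epsilon A/(mT)$ on $[0,T_0]$.*

## 5 Lower bounds

**Motion of the switching point.** We can now count the steps.

**Lemma 6.** *There are $\epsilon,\rho,\sigma\in(0,1)$, depending only on the scheme, $K$, $\alpha$, and $\beta$, with the following property. Under (11), every $K$-run from the level (12) that achieves the reduction $\rho$ has at least $\sigma s/h$ steps.*

*Proof.* Let $a=1/(8KC_1)$ and $X_k=x^k(0)/A$. Take $\epsilon\le a/C_2$. By Corollary 1 and $s^2\le mhT$,

$$\Big|\frac{x^k}{A}-X_k\Big|\le a\ \text{ on }[0,T_0],\qquad\Big|\frac{x^k}{A}-X_k\Big|\le\frac{ah}{s}\ \text{ on }[0,s]. \tag{14}$$

*The first iterate.* Let $x_{\max}$ be the maximum of $x^0$ on $[0,T_0]$. From $\eta_x^0x^0\ge m\mu/K$ and Lemma 3 we get

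$$\frac{FAs}{2Kx_{\max}}\le\frac{m\mu T_0}{Kx_{\max}}\le\langle\eta_x^0,1\rangle\le C_1Fs .$$

Thus $x_{\max}\ge4aA$, and (14) gives $X_0\ge3a$.

*The last iterate.* By (3) with $\hat u=0$,

$$J_h(u^{k_*})\le n_\eta T\rho\mu\le(p+4)\rho FAs .$$

Suppose $X_{k_*}\ge2a$, and let $s_1=(a/2)^{1/\beta}s$. On $[s_1/2,s_1]$ we then have $x^{k_*}-\psi\ge aA/2$ and $f\ge F/C$. Hence $z^{k_*}\ge FA/C$ at the constraint points there. For small $\epsilon$, the cells contained in this interval have total length at least $s_1/4$. It follows that $J_h(u^{k_*})\ge FAs/C$, which is impossible for sufficiently small $\rho$. Therefore $X_{k_*}<2a$.

*A single step.* Let $Y_k$ be the point of $[2a,3a]$ nearest to $X_k$, so that $Y_0=3a$ and $Y_{k_*}=2a$. We claim that

$$d:=Y_k-Y_{k+1}\le C_3h/s$$

for a sufficiently large $C_3\ge6a$. Suppose not. Then $X_{k+1}\le Y_{k+1}<Y_k\le X_k$. Consider the interval

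$$I=\{t:\ Y_{k+1}+d/3\le(t/s)^\beta\le Y_k-d/3\}\subset[0,s].$$

Its length is at least $ds/C$, and $f\ge F/C$ on it. Since $\psi=A(t/s)^\beta$ and $ah/s\le d/6$, (14) gives

$$x^k-\psi\ge Ad/6\quad\text{and}\quad\psi-x^{k+1}\ge Ad/6\qquad\text{on }I.$$

At the constraint points in $I$, feasibility of the two iterates implies

$$z^k\ge FAd/C,\qquad z^{k+1}-f(x^{k+1}-\psi)\ge FAd/C .$$

We apply $\eta^k*w^k\le K\mu$ to the first of these slacks and $\eta^k*w^{k+1}\le K\mu$ to the second. This yields

$$\eta_z^k+\eta_f^k\le\frac{C\mu}{FAd}=\frac{Cs}{mTd}\le\frac{Ch}{sd}\le\frac{C}{C_3}.$$

For large $C_3$, the right hand side is less than $1$, and $I$ contains two adjacent cells. Let $\varphi_n$ be the hat function supported on them. Then $\langle\eta_z^k+\eta_f^k,\varphi_n\rangle<\langle1,\varphi_n\rangle$. This contradicts (10) with $\tilde z=\varphi_n$ and $\tilde x=\tilde r_\ell=0$, and proves the claim.

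Summing over the steps gives $a\le k_*C_3h/s$. $\square$

**A fixed problem.** It remains to choose the data independently of the mesh.

**Theorem 3.** *Let a non-nodal scheme, an integer $n_\eta\ge p+4$, and $0<\beta\le1$ be given. There is a problem (1) on $[0,1]$ with $p+2$ controls, $n_\eta$ constraints, and Lipschitz data satisfying (A), for which the following holds.*

*For every $K\ge1$ there are $\rho,\sigma\in(0,1)$, independent of $n_\eta$ and $N$, and $C_*>0$, independent of $N$, such that for all sufficiently large even $N$, every $K$-run from the level*

$$\mu_N=C_*\,h^{\kappa+\beta/2}$$

*that achieves the reduction $\rho$ has at least $\sigma\sqrt{n_\eta N}$ steps.*

*For $\beta=1$ the data are polynomials in Case I, and piecewise polynomials with the single breakpoint $1/2$ in Case II.*

*Proof.* Take problem (9) with $T=1$, $m=n_\eta-p-3$, and

$$f(t)=m^{-\kappa-1}t^{2\kappa-1},\qquad\psi(t)=t^\beta .$$

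With $\epsilon$ from Lemma 6, let $s=\epsilon^{1/(2\kappa)}\sqrt{mh}$. Then $mFs=\epsilon h^\kappa$, and the other conditions in (11) hold for large $N$. The level (12) equals $\epsilon h^\kappa s^\beta/m^2$, which has the stated form. Lemma 6 gives the claim, because $s/h=\epsilon^{1/(2\kappa)}\sqrt{mN}$ and $m\ge n_\eta/(p+4)$. $\square$

By Theorem 1 this bound is optimal in both $n_\eta$ and $N$. In particular, no non-nodal scheme has a mesh independent admissible stepsize for all problems. The example in the introduction is the case $p=m=\beta=1$, $q=3$.

**Sharpness of the transition.** For $p=1$ and $q\ge3$, Theorem 3 places the full slowdown at $\mu\sim h^{2+\beta/2}$, with $\beta$ arbitrarily small. If the data may depend on $h$ and $\mu$ within a bounded family, the whole transition described by Theorem 2 is attained.

**Theorem 4.** *Let $p=1$, $q\ge3$, $\xi_1=0$, $\xi_q=1$, and $K\ge1$. There are $\rho,\sigma\in(0,1)$ and $R_0$ such that the following holds for all $h,\mu>0$ with*

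$$R:=\min\{1/h,\ h/\mu\}\ge R_0 .$$

*There is a problem (1) with horizon $T=Nh\le1$, three controls, five constraints, and data affine in $t$, which satisfies (A) with $M=6$ and has $e_h\le2h$, and on which every $K$-run from level $\mu$ that achieves the reduction $\rho$ has at least $\sigma\sqrt R$ steps.*

*Conversely, on every problem with $T\le1$, $n_\eta=5$, $M=6$, and $e_h\le2h$, Algorithm 1 started at $\mu$ achieves this reduction in $\mathcal O(\sqrt R)$ steps.*

*Proof.* Take $\epsilon$ from Lemma 6 for $\alpha=0$ and $\beta=1$. In problem (9) let

$$m=1,\quad N=\lfloor\epsilon R\rfloor,\quad T=Nh,\quad s=h\sqrt N,\quad f\equiv\mu\sqrt N,\quad\psi(t)=t/s .$$

Then $T\le1$, $A=1$, $s=\sqrt{hT}$, and $Fs=\mu Nh\le\epsilon h^2$. In particular $f\le1$. For large $R_0$ all of (11) holds, and the level (12) is the given $\mu$. Lemma 6 gives the lower bound, since $s/h=\sqrt N$.

Every feasible control has components of modulus at most $3$, so (A) holds with $M=6$. The function $b$ is affine, and only two entries of $G$ depend on $t$, with slopes $\pm1$. Hence $e_h\le2h$.

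The upper bound follows from Theorem 1 with $N\le1/h$ and from Theorem 2 with $\mu_*=\rho\mu$. $\square$

## Conclusion

Among the schemes considered, exactly the nodal ones inherit the function space reduction factor $1-\mathrm{const}/\sqrt{n_\eta}$ for all linear control constrained problems. For every other scheme, a single problem with piecewise polynomial data makes the full size $n_\eta N$ of the linear program appear in the step count.

For linear controls constrained at least at the mesh points, the rate remains mesh independent as long as $\mu$ is not small compared with the defect $e_h$ of the constraints. In particular, constant constraints cause no slowdown for these schemes, while for Lipschitz data the growth $\sqrt{h/\mu}$ is sharp.

Two questions are left open. We have not determined the onset of the slowdown for higher degrees or for rules that omit an end of the cell. We also do not know whether the bound $\sqrt N$ can be attained by a fixed problem with a unique, strictly complementary solution.
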